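\documentclass[12pt,pra,aps,amssymb,amsfonts,amsmath,tightenlines]{revtex4}

\newcommand{\re}{{\rm e}}
\newcommand{\rd}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}

\begin{document}
\title{Exact equilibria of the time-dependent game of information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Brody's game of information, two players choose the rates at which they send noisy messages about a binary question, and each wants a Bayesian receiver, who knows the rates, to favour a different answer. We solve the version, posed by Brody as an open problem, in which the players preselect arbitrary time-dependent rates. An exact Nash equilibrium is constructed for any number of sources, any nonsingular noise correlation, and compact rate constraints with optional limits on total spending, provided that the leading player's constraints are convex. The leader's optimal strategy is unique and constant in time, and the trailing player can use finitely many random pulses. For two sources with rates in $[0,1]$ and correlation $\rho>1/\sqrt2$, we find up to a bounded error how many equal periods of constant rate the trailing player needs in a long campaign. For these correlations we also show that the mixed equilibrium previously stated for constant rates fails in long campaigns, and that the supports of the true equilibria converge to geometric progressions of ratio $2\rho^2-1$.
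\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

An election campaign has to decide when to speak as well as how loudly, and so does an advertiser or a party to a public debate. The question of how loudly was formulated by Brody \cite{Brody} as a game of information. Players A and B each operate a noisy source of information about a yes-or-no question. The public combine the sources by the Bayes rule, and a player wins if their answer is the more probable one on a given date $T$. The player who leads at the outset, say A, benefits when little information arrives, and the trailing player B benefits when much does. Because the two noises have a correlation $\rho$, silence need not be the leader's best policy.

The main result of \cite{Brody}, Proposition~1 there, concerns rates in $[0,1]$ that stay fixed throughout the campaign. It gives a pure equilibrium for $\rho\leq1/\sqrt2$. For larger $\rho$ it states that A should transmit at the rate $1/(2\rho)$, while B tosses one biased coin to choose between silence and the full rate. The game with time-dependent rates is left open.

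The purpose of this paper is to solve that game. We allow each player any number of sources, with limits on the rates and on total spending; the leader's limits must be convex. As in \cite{Brody}, the rates are selected in advance and the receiver knows the rates that are used. We do not treat disinformation.

The difficulty is that the winning probability is a monotone function of the total information which is neither convex nor concave. A monotone change of payoff preserves pure equilibria but not mixed ones. This already matters for constant rates. The mixed strategy in \cite{Brody} is derived for the expected combined rate, and it is not in general an equilibrium for the winning probability. We show that its rates and its coin are nevertheless correct in the time-dependent game, provided that the coin is tossed often enough. For a fixed prior and fixed $\rho>1/\sqrt2$, the least number of equal periods of constant rate with which B can play optimally is
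\[
\frac{T}{8\log[1/(2\rho^2-1)]}+O(1)\qquad(T\to\infty).
\]

The winning probability for one time-dependent source is due to Brody \cite{Brody19}, and the fusion of several constant-rate sources to Brody and Yuasa \cite{BY}. A different contest between opposing senders, with Poisson reports on a changing state, is studied in \cite{GB}. Rapid randomisation is a familiar device in differential games, where a value is obtained by sending the mesh to zero \cite{BLQ} or by mixing continuously in time \cite{Sirbu}. Rapid on--off policies are also known in advertising \cite{Sasieni}. Here an exact saddle point is reached with an explicit finite number of switches. The construction combines the theory of convex games \cite{BKS} with a comparison of risk aversion in the manner of Pratt \cite{Pratt}.

The paper proceeds as follows. Section~\ref{sec:2} derives the payoff, and Section~\ref{sec:3} constructs the equilibrium. Section~\ref{sec:4} determines how often the trailing player has to switch. Section~\ref{sec:5} returns to constant rates and describes the true equilibria in the limit of a long campaign. Section~\ref{sec:6} lists some remaining problems.

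\section{Fusion of time-dependent sources and the formulation of the game}
\label{sec:2}

Let $X\in\{0,1\}$ with $\PP(X=0)=p$. We take $\frac12<p<1$ and write $\Lambda=\log[p/(1-p)]>0$; for $p<\frac12$ the players exchange roles. Player A controls $m$ sources with rates $a_t\in{\mathbb R}^m$, and player B controls $n$ sources with rates $b_t\in{\mathbb R}^n$. The receiver observes the vector process
\begin{equation}
\xi_t=X\int_0^t(a_s,b_s)\,\rd s+\epsilon_t ,
\end{equation}
where $\epsilon_t$ is a Brownian motion, independent of $X$, with nonsingular correlation matrix $R$. Write $\pi_T$ for the posterior probability of $X=0$ at time $T$. Player A maximises $\PP(\pi_T>\frac12)$, and player B minimises it.

A pure strategy, or \textit{schedule}, is a measurable function on $[0,T]$ that obeys the relevant budget constraints:
\begin{equation}
a_t\in K_A,\quad \int_0^T C_A(a_t)\,\rd t\leq T;\qquad
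b_t\in K_B,\quad \int_0^T C_B(b_t)\,\rd t\leq T .
\label{eq:budget}
\end{equation}
The sets $K_A$ and $K_B$ are compact and contain $0$, and $K_B\neq\{0\}$. The costs $C_A$ and $C_B$ are continuous and vanish at $0$. We assume that $K_A$ and $C_A$ are convex. A mixed strategy is a Borel probability measure on the schedules, regarded as a subset of $L^2$. The players draw their schedules independently of each other, of $X$, and of the noise. The receiver knows the realised schedules. A strategy is \textit{optimal} if it guarantees the value of the game.

Define
\begin{equation}
\langle x,y\rangle=x^{\top}R^{-1}y,\qquad q(a,b)=\langle(a,b),(a,b)\rangle,\qquad
Q=\int_0^Tq(a_t,b_t)\,\rd t .
\label{eq:Q}
\end{equation}
By the Cameron--Martin formula, the log-likelihood ratio of $X=1$ against $X=0$ is $\int_0^T\langle(a_t,b_t),\rd\xi_t\rangle-\frac12Q$. Given $X$ and the schedules, it is normal with mean $(X-\frac12)Q$ and variance $Q$. Player A wins when it is less than $\Lambda$. With $\Phi$ the normal distribution function, we therefore have, as in \cite{Brody19},
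\[
\PP(\pi_T>\tfrac12)=p\,\Phi(d^+)+(1-p)\,\Phi(d^-),\qquad d^\pm=\frac{\Lambda\pm Q/2}{\sqrt Q}.
\]
This tends to $1$ as $Q\to0$ and to $p$ as $Q\to\infty$. Differentiating in $Q$ and using $p\,\Phi'(d^+)=(1-p)\Phi'(d^-)$, we obtain
\begin{equation}
\PP(\pi_T>\tfrac12)=p+(1-p)S(Q),\qquad S(x)=\int_x^\infty g(z)\,\rd z,
\label{eq:payoff}
\end{equation}
where $g$ is the inverse Gaussian density
\begin{equation}
g(x)=\frac{\Lambda}{\sqrt{2\pi x^3}}\exp\left(\frac\Lambda2-\frac{\Lambda^2}{2x}-\frac x8\right).
\label{eq:g}
\end{equation}
Formula (\ref{eq:payoff}) also holds for $Q=0$. Thus A maximises $\E[S(Q)]$ and B minimises it.

We call the case $m=n=1$, $K_A=K_B=[0,1]$, $C_A=C_B=0$ the \textit{basic game}. Its restriction to constant schedules is the game of \cite{Brody}. For two sources with correlation $\rho\in(-1,1)$,
\begin{equation}
q(a,b)=b^2+\frac{(a-\rho b)^2}{1-\rho^2}=\frac{a^2+b(1-2\rho a)-b(1-b)}{1-\rho^2}.
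\label{eq:q2}
\end{equation}

The combined rate $\sqrt{q(a_t,b_t)}$ differs in general from the one in Proposition~3 of \cite{Brody}, which needs correction. The proof there checks the independence of two noise processes only at equal times. For an example, let $\rho=0$, let A alone transmit at unit rate until $T/2$, and let B alone do so afterwards. By following the active source the receiver observes a signal of unit rate throughout, as (\ref{eq:Q}) says. The formula of \cite{Brody} gives a rate below one after $T/2$.

\section{Solution to the time-dependent game}
\label{sec:3}

The equilibrium is built from an auxiliary convex game that involves neither $p$ nor $T$. Let ${\cal K}=\{a\in K_A:C_A(a)\leq1\}$, and let ${\cal M}$ be the set of probability measures $\nu$ on $K_B$ with $\int C_B\,\rd\nu\leq1$. Both sets are compact and convex. The function $\bar q(a,\nu)=\int q(a,b)\,\nu(\rd b)$ is continuous, convex in $a$ and affine in $\nu$. By the minimax theorem \cite{Sion} it has a saddle point $(a^*,\nu^*)$:
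\begin{equation}
\bar q(a^*,\nu)\leq\sigma_*^2\equiv\bar q(a^*,\nu^*)\leq\bar q(a,\nu^*)\qquad(a\in{\cal K},\ \nu\in{\cal M}).
\label{eq:saddle}
\end{equation}
We have $\sigma_*^2>0$, since B can put a small weight on a nonzero rate and the rest on $0$. Only the integrals of $b$, $q(0,b)$ and $C_B(b)$ against $\nu^*$ matter, so by Carath\'eodory's theorem we may take $\nu^*$ to have at most $n+3$ atoms. Set
\begin{equation}
Q_*=\sigma_*^2T,\qquad \ell=\max\left\{1,\ \log\frac{3Q_*}{\Lambda^2}\right\}.
\end{equation}

Choose a step function $\varphi$ of period one that takes each value $b$ for a fraction $\nu^*(\{b\})$ of its period. Divide $[0,T]$ into $N$ equal periods $\Delta_1,\ldots,\Delta_N$. The \textit{$N$-pulse strategy} of player B is
\begin{equation}
b_t=\varphi(Nt/T+U_i)\qquad(t\in\Delta_i),
\end{equation}
where the phases $U_i$ are independent and uniform on $[0,1]$. For each $t$, the rate $b_t$ has law $\nu^*$. In every realisation, the fractions of each period spent at the various rates are also given by $\nu^*$. In particular, (\ref{eq:budget}) always holds.

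\vspace{0.2cm}
\noindent
{\bf Proposition 1}. \textit{Under the assumptions of Section~\ref{sec:2}, the time-dependent game has the value $p+(1-p)S(Q_*)$. The constant schedule $a_t=a^*$ and the $N$-pulse strategy form a Nash equilibrium whenever
\begin{equation}
N\geq\tfrac14Q_*+3\ell .
\label{eq:N}
\end{equation}
The constant schedule $a^*$ is the only optimal strategy of player A, pure or mixed, up to null sets.}
\vspace{0.2cm}

\noindent
{\it Proof}. Suppose first that A plays $a^*$. The normalised occupation measure of any schedule of B lies in ${\cal M}$, so (\ref{eq:saddle}) gives $Q\leq Q_*$. Hence A guarantees $S(Q_*)$.

For the other direction we compare $S$ with an exponential. Let $x>0$ with $x\neq Q_*$, and write $r=Q_*/x$. From (\ref{eq:g}),
\begin{equation}
\frac{\log g(x)-\log g(Q_*)}{Q_*-x}=\frac18+\frac{3}{2Q_*}\left[\frac{r\log r}{r-1}-\frac{\Lambda^2r}{3Q_*}\right].
\label{eq:chord}
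\end{equation}
The first term in the bracket is at most $1$ for $r<1$, and at most $1+\log r$ for $r>1$. Since $1+\log r-r/y\leq\log y$ for all $y>0$, the bracket is at most $\ell$. Put
\begin{equation}
\gamma=\frac18+\frac{3\ell}{2Q_*}.
\label{eq:gamma}
\end{equation}
Then $g(x)\leq g(Q_*)\re^{\gamma(Q_*-x)}$ for $x<Q_*$, and the reverse inequality holds for $x>Q_*$. Integrating from $x$ to $Q_*$, we find in both cases that
\begin{equation}
S(x)-S(Q_*)\leq\frac{g(Q_*)}{\gamma}\left(\re^{-\gamma(x-Q_*)}-1\right)\qquad(x\geq0).
\label{eq:major}
\end{equation}

Now let B use the $N$-pulse strategy, and let $a_t=a^*+h_t$ be any schedule of A. Expanding the quadratic form gives
\[
Q-Q_*=H+2\sum_{i=1}^NZ_i,
\]
where $H=\sum_iH_i$ and
\[
H_i=\int_{\Delta_i}q(h_t,0)\,\rd t,\qquad Z_i=\int_{\Delta_i}\langle(h_t,0),(a^*,b_t)\rangle\,\rd t .
\]
The $Z_i$ are independent. Every realisation satisfies $\int_{\Delta_i}q(a^*,b_t)\,\rd t=Q_*/N$, so the Cauchy--Schwarz inequality gives $|Z_i|\leq\sqrt{H_iQ_*/N}$.

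The time average $\bar a$ of $a_t$ lies in ${\cal K}$, by convexity and Jensen's inequality. Therefore
\[
\sum_i\E[Z_i]=T\int\langle(\bar a-a^*,0),(a^*,b)\rangle\,\nu^*(\rd b)\geq0 ,
\]
because the integral is half the derivative of $\bar q(\cdot,\nu^*)$ at its minimiser $a^*$ in the feasible direction $\bar a-a^*$.

Hoeffding's lemma \cite{Hoeffding} states that $\E[\re^{s(Z-\E Z)}]\leq\re^{s^2w^2/8}$ for real $s$ if $Z$ takes its values in an interval of length $w$. Applying it to each $Z_i$ with $s=-2\gamma$, we obtain
\begin{equation}
\E\left[\re^{-\gamma(Q-Q_*)}\right]\leq\exp\left[-\gamma H\left(1-\frac{2\gamma Q_*}{N}\right)\right].
\label{eq:mgf}
\end{equation}
Condition (\ref{eq:N}) says that $N\geq2\gamma Q_*$. Thus (\ref{eq:major}) and (\ref{eq:mgf}) give $\E[S(Q)]\leq S(Q_*)$ for every schedule of A, and the two strategies form a saddle point.

Finally, take $N>2\gamma Q_*$. Then $\E[S(Q)]<S(Q_*)$ for every schedule with $H>0$. An optimal strategy of A must therefore have $H=0$ almost surely.
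\hfill $\Box$
\vspace{0.2cm}

For two sources the solution is in closed form. Let the rates lie in $[0,1]$, and let their time averages be limited by $\kappa_A,\kappa_B\in(0,1]$. Then $\nu^*$ can be taken to have weight $\theta$ at $1$ and weight $1-\theta$ at $0$, where
\begin{equation}
a^*=\begin{cases}0&\rho\leq0,\\ \min\{\kappa_A,\ \rho\kappa_B,\ 1/(2\rho)\}&\rho>0,\end{cases}
\qquad
\theta=\begin{cases}\kappa_B&2\rho a^*<1,\\ 1/(2\rho^2)&2\rho a^*=1.\end{cases}
\label{eq:closed}
\end{equation}
Indeed, $\theta\leq\kappa_B$, and the last expression in (\ref{eq:q2}) shows that this measure is a best reply to $a^*$ in the auxiliary game. Conversely, $a^*$ is the point of $[0,\kappa_A]$ nearest to $\rho\theta$, so it is the best reply to the measure.

For $\kappa_A=\kappa_B=1$ we recover the numbers in Proposition~1 of \cite{Brody}. When $\rho\leq1/\sqrt2$ we have $\theta=1$, so the pure equilibria found there survive all time-dependent deviations. When $\rho>1/\sqrt2$, the number $1/(2\rho^2)$ becomes the fraction of each period for which B transmits.

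\section{How often the trailing player must switch}
\label{sec:4}

In this section and the next we consider the basic game with $1/\sqrt2<\rho<1$. Write
\begin{equation}
c=2\rho^2-1\in(0,1),\qquad L=\log\frac1c,\qquad \Gamma=3+\frac{Q_*}{4}-\frac{\Lambda^2}{Q_*}.
\end{equation}
By (\ref{eq:closed}) we have $a^*=1/(2\rho)$, $\theta=1/(1+c)$, $1-\theta=c\theta$, and $\sigma_*^2=1/(1-c^2)$. The number of \textit{switches} of a schedule is the least number of jumps of a step function that equals it almost everywhere, and is infinite if there is no such function. The pulse strategy needs only $O(T)$ switches as $T\to\infty$. The next result shows that this order is necessary.

\vspace{0.2cm}
\noindent
{\bf Proposition 2}. \textit{In the basic game with $\rho>1/\sqrt2$, every optimal strategy of B almost surely has $b_t\in\{0,1\}$ for almost all $t$. If $c\Gamma>1$, its expected number of switches is at least $\theta^2(c^2\Gamma-1/\Gamma)>0$.}
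\vspace{0.2cm}

\noindent
{\it Proof}. Against $a^*$, equation (\ref{eq:q2}) gives $Q=Q_*-(1-\rho^2)^{-1}\int_0^Tb_t(1-b_t)\,\rd t$. Since $S$ is strictly decreasing, the first claim follows.

Write a schedule of A as $a_t=a^*(1-u_t)$. For $b_t\in\{0,1\}$, equation (\ref{eq:q2}) and the relation $(a^*)^2=\theta/2$ give
\begin{equation}
Q-Q_*=\sigma_*^2\int_0^T\left[u_t^2+2u_t\left(\frac{b_t}{\theta}-1\right)\right]\rd t .
\label{eq:u}
\end{equation}
Divide $[0,T]$ into $M$ equal intervals, and let $Y$ be the average of $b_t$ over one of them. Take $u_t=\varepsilon$ on that interval and $u_t=0$ elsewhere. This is admissible for small $\varepsilon$ of either sign. Since $\Gamma=-2Q_*g'(Q_*)/g(Q_*)$, Taylor's formula gives
\[
\E[S(Q)]-S(Q_*)=\frac{Q_*g(Q_*)}{M}\left\{-\frac{2\varepsilon}{\theta}\E[Y-\theta]
+\varepsilon^2\left(\frac{\Gamma\,\E[(Y-\theta)^2]}{M\theta^2}-1\right)\right\}+O(\varepsilon^3).
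\]
If B's strategy is optimal, the left side is never positive. Hence
\begin{equation}
\E[Y]=\theta,\qquad \Gamma\,{\rm Var}(Y)\leq M\theta^2 .
\label{eq:moments}
\end{equation}

Suppose that $c\Gamma>1$. The interval contains a switch in its interior whenever $0<Y<1$, and by (\ref{eq:moments}),
\[
\PP(0<Y<1)\geq4\,\E[Y(1-Y)]\geq4\theta^2(c-M/\Gamma).
\]
Summing over the intervals, we see that the expected number of switches is at least
\[
4M\theta^2(c-M/\Gamma)=\frac{\theta^2}{\Gamma}\left[c^2\Gamma^2-(2M-c\Gamma)^2\right].
\]
It remains to choose an integer $M\geq1$ with $|2M-c\Gamma|\leq1$.
\hfill $\Box$
\vspace{0.2cm}

If the rate can be changed only on regularly spaced dates, we can also find the sharp constant. Say that \textit{$N$ periods suffice} if B has an optimal strategy whose schedules are constant on each of $N$ equal periods. The rates in different periods may be correlated in any way. The \textit{$N$-coin strategy} is the particular strategy that takes the rate $1$ with probability $\theta$, and $0$ otherwise, independently in each period.

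\vspace{0.2cm}
\noindent
{\bf Proposition 3}. \textit{Consider the basic game with $\rho>1/\sqrt2$. {\rm(i)} The $N$-coin strategy is optimal whenever $N\geq T/(8L)+3\ell$. {\rm(ii)} There is a constant $C$, depending only on $p$ and $\rho$, such that it is optimal whenever $N\geq T/(8L)+C$. {\rm(iii)} If $3c^2Q_*\geq\Lambda^2$, then $N$ periods suffice only if $N>T/(8L)$.}
\vspace{0.2cm}

\noindent
{\it Proof}. (i) We use the inequality of Kearns and Saul \cite{KS}, proved in \cite[Theorem~4]{BK}. If $\eta$ is a Bernoulli variable with mean $\theta\neq\frac12$, then for all real $s$,
\[
\E\left[\re^{s(\eta-\theta)}\right]\leq\exp\left(\frac{(2\theta-1)s^2}{4\log[\theta/(1-\theta)]}\right).
\]
For our value of $\theta$ this reads $\E[\re^{s(\eta/\theta-1)}]\leq\exp[s^2/(4L\sigma_*^2)]$.

Let $\eta_i$ be B's rate on $\Delta_i$, and let $\tau=T/N$. By (\ref{eq:u}),
\[
Q-Q_*=H+\sum_iw_i\left(\frac{\eta_i}{\theta}-1\right),\qquad
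H=\sigma_*^2\int_0^Tu_t^2\,\rd t,\qquad w_i=2\sigma_*^2\int_{\Delta_i}u_t\,\rd t .
\]
The Cauchy--Schwarz inequality gives $\sum_iw_i^2\leq4\sigma_*^2\tau H$. Hence for every $\lambda>0$,
\begin{equation}
\E\left[\re^{-\lambda(Q-Q_*)}\right]\leq\exp\left[-\lambda H\left(1-\frac{\lambda T}{LN}\right)\right].
\label{eq:ks}
\end{equation}
By (\ref{eq:major}), the strategy is optimal if $N\geq\gamma T/L$. Since $T/Q_*=1-c^2\leq2L$, we have $\gamma T/L\leq T/(8L)+3\ell$, which proves (i).

(ii) The logarithm in $\ell$ comes from very small values of $Q$, so we treat these separately. Let
\[
D(y)=y\log\frac y\theta+(1-y)\log\frac{1-y}{1-\theta}.
\]
From $L\leq\sinh L=(1-c^2)/(2c)$ we get
\[
L\sigma_*^2=L+\frac{c^2L}{1-c^2}\leq L+\frac c2<L+\log(1+c)=D(0).
\]
We can therefore fix $\delta\in(0,\frac14]$ and $\zeta>0$, depending only on $\rho$, such that $\delta\sigma_*^2<\theta$ and $D(\delta\sigma_*^2)\geq(1+\zeta)L\sigma_*^2$.

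Put $\ell'=1+\log(1/\delta)$, and define $\gamma'$ by (\ref{eq:gamma}) with $\ell'$ in place of $\ell$. For $x\geq\delta Q_*$ the bracket in (\ref{eq:chord}) is at most $\ell'$, so (\ref{eq:major}) holds there with $\gamma'$ in place of $\gamma$. For $x<\delta Q_*$ its left side is at most one and its right side is positive.

Let $N\geq T/(8L)+3\ell'+1$. As in (i), this implies $N\geq\gamma'T/L+1$. Using (\ref{eq:ks}) and $\gamma'\geq\frac18$, we obtain
\begin{equation}
\E[S(Q)]-S(Q_*)\leq-\frac{g(Q_*)}{\gamma'}\left(1-\re^{-H/(8+T/L)}\right)+\PP(Q<\delta Q_*).
\label{eq:split}
\end{equation}
The triangle inequality gives $\sqrt Q\geq\sqrt{Q_*}-\sqrt H$. If $H\leq Q_*/4$, the last probability thus vanishes, and the right side of (\ref{eq:split}) is nonpositive.

If $H>Q_*/4$, the first term on the right is at most $-\exp[-Q_*/8-O(\log T)]$ as $T\to\infty$, uniformly in $N$ and in A's schedule. For the second term, note that $q(a,1)\geq1$, so $Q\geq\tau\sum_i\eta_i$. The Chernoff bound for the binomial law gives
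\[
\PP(Q<\delta Q_*)\leq\PP\Big(\frac1N\sum_i\eta_i<\delta\sigma_*^2\Big)\leq\re^{-ND(\delta\sigma_*^2)}\leq\re^{-(1+\zeta)Q_*/8}.
\]
The right side of (\ref{eq:split}) is therefore negative for $T\geq T_0(p,\rho)$. For $T\leq T_0$ the quantity $\ell$ is bounded, and (i) applies. This proves (ii).

(iii) Suppose that $N$ periods suffice. By Proposition~2 and by (\ref{eq:moments}) with $M=N$, all of B's rates lie in $\{0,1\}$, and the rate on $\Delta_1$ is $1$ with probability $\theta$. Let A play $ca^*$ on $\Delta_1$ and $a^*$ elsewhere. Substituting $u_t=1-c$ on $\Delta_1$ in (\ref{eq:u}), we find that $Q=Q_*+\tau$ with probability $\theta$, and $Q=Q_*-\tau$ with probability $c\theta$. The optimality of B's strategy then requires
\begin{equation}
c\int_{Q_*-\tau}^{Q_*}g(x)\,\rd x\leq\int_{Q_*-\tau}^{Q_*}g(x+\tau)\,\rd x .
\label{eq:nec}
\end{equation}
Now $Q_*-\tau\geq Q_*-T=c^2Q_*\geq\Lambda^2/3$, and $(\log g)'(x)<-\frac18$ for $x>\Lambda^2/3$. Hence $g(x+\tau)<\re^{-\tau/8}g(x)$ on the range of integration. It follows from (\ref{eq:nec}) that $c<\re^{-\tau/8}$, that is, $N>T/(8L)$.
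\hfill $\Box$
\vspace{0.2cm}

The hypothesis of (iii) holds for all large $T$, so (ii) and (iii) give the formula stated in the introduction. In a long campaign the critical length of a period is thus $8L$, whatever the prior.

\section{Analysis of the constant-rate game}
\label{sec:5}

We now restrict both players to constant rates, as in \cite{Brody}. The payoff $S(Tq(a,b))$ is continuous on the unit square, so mixed equilibria exist \cite{Karlin}. Part (iii) of Proposition~1 in \cite{Brody} asserts that $a^*$ and the $1$-coin strategy form one.

To see that this can fail, take $p=0.6$, $\rho=0.9$ and $T=1$. That pair of strategies gives A a winning probability of about $0.648$. By staying silent instead, A wins for certain if B is silent, and with probability greater than $p$ otherwise. This gives more than $1-\theta+\theta p\approx0.753$. By Proposition~3(i), eleven coins would have held A to the lower figure. In general we have the following.

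\vspace{0.2cm}
\noindent
{\bf Proposition 4}. \textit{Fix $p\in(\frac12,1)$ and $\rho\in(1/\sqrt2,1)$. For each $T$, let $(\alpha_T,\beta_T)$ be any mixed equilibrium of the constant-rate game. {\rm(i)} If $c\Gamma>1$, the value of this game exceeds $p+(1-p)S(Q_*)$, so $a^*$ and the $1$-coin strategy do not form an equilibrium. {\rm(ii)} As $T\to\infty$, the value is $p+\exp[-T/8+o(T)]$. {\rm(iii)} As $T\to\infty$, the supports of $\alpha_T$ and $\beta_T$ converge in the Hausdorff distance to
\[
\{\rho,\ \rho c,\ \rho c^2,\ldots\}\cup\{0\}\qquad{\it and}\qquad\{1,\ c,\ c^2,\ldots\}\cup\{0\},
\]
respectively. For each $k\geq0$, a sufficiently small fixed neighbourhood of $\rho c^k$ has $\alpha_T$-probability $\exp[-(1-c^{2k})T/8+o(T)]$. The same holds for $c^k$ and $\beta_T$.}
\vspace{0.2cm}

\noindent
{\it Proof}. Write $v_T$ for the equilibrium value of $\E[S(Tq(a,b))]$.

(i) The rate $a^*$ guarantees $v_T\geq S(Q_*)$. Suppose that equality holds. The derivation of (\ref{eq:moments}) with $M=1$ uses only constant rates for A, so it applies to $\beta_T$. It shows that B's rate is a Bernoulli variable with mean $\theta$, and that its variance $c\theta^2$ satisfies $\Gamma c\theta^2\leq\theta^2$. This contradicts $c\Gamma>1$.

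(ii) By (\ref{eq:g}) we have $\log S(x)=-x/8+o(x)$ as $x\to\infty$. As $S$ is positive and continuous on $[0,\infty)$, it follows that
\begin{equation}
-\frac8T\log S(Tq(a,b))\to q(a,b)\quad\mbox{uniformly on }[0,1]^2 .
\label{eq:unif}
\end{equation}
The choice $b=1$ gives $v_T\leq S(T)$. If A draws $a$ uniformly, then for any $b$ and small $\varepsilon>0$ we have $|a-\rho b|\leq\varepsilon$ with probability at least $\varepsilon$. By (\ref{eq:q2}), $v_T\geq\varepsilon S(T+T\varepsilon^2/(1-\rho^2))$. Hence $-(8/T)\log v_T\to1$.

(iii) We use two facts about large deviations \cite[Lemma~4.1.23 and Theorem~4.3.1]{DZ}. First, given probability measures $\mu_T$ on $[0,1]$, any sequence $T\to\infty$ has a subsequence along which they satisfy a large deviation principle at speed $T/8$, with a lower semicontinuous rate function $I$. Second, Varadhan's lemma then gives
\[
-\frac8T\log\int\re^{-Tf/8}\,\rd\mu_T\to\min(I+f)
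\]
for every continuous $f$.

Starting from any sequence $T\to\infty$, pass to a subsequence along which $\alpha_T$ and $\beta_T$ have rate functions $I$ and $J$, and their supports converge to compact sets ${\cal A}$ and ${\cal B}$. Then $I=\infty$ outside ${\cal A}$ and $J=\infty$ outside ${\cal B}$. It is enough to prove that ${\cal A}$ and ${\cal B}$ are the stated sets and that $I(\rho c^k)=J(c^k)=1-c^{2k}$, because these limits do not depend on the subsequence.

In equilibrium, $\int S(Tq(a,b))\,\alpha_T(\rd a)\geq v_T$ for all $b$, with equality on the support of $\beta_T$. Likewise $\int S(Tq(a,b))\,\beta_T(\rd b)\leq v_T$ for all $a$, with equality on the support of $\alpha_T$. Apply (\ref{eq:unif}) and Varadhan's lemma. The convergence is uniform in the free variable because $q$ is Lipschitz on the square. Together with (ii), this gives
\begin{align}
\min_a\,[I(a)+q(a,b)]&\leq1\quad\mbox{for }b\in[0,1],\mbox{ with equality on }{\cal B},\label{eq:I}\\
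\min_b\,[J(b)+q(a,b)]&\geq1\quad\mbox{for }a\in[0,1],\mbox{ with equality on }{\cal A}.\label{eq:J}
\end{align}

Taking $a=\rho b$ in (\ref{eq:J}) shows that $J(b)\geq1-b^2$ for all $b$. Also by (\ref{eq:J}), each $a\in{\cal A}$ has a \textit{partner} $b'\in{\cal B}$, meaning a point with $J(b')+q(a,b')=1$. Equality in (\ref{eq:I}) at $b'$ then gives
\begin{equation}
I(a)\geq1-q(a,b')=J(b')\geq1-b'^2 .
\label{eq:partner}
\end{equation}
We shall also need the identity
\begin{equation}
1-c^{2j}+q(\rho c^j,b)=1+\frac{(b-c^j)(b-c^{j+1})}{1-\rho^2}.
\label{eq:rung}
\end{equation}

We prove by induction on $k\geq0$ that
\[
{\cal B}\cap(c^k,1]=\{c^j:0\leq j<k\},\qquad I(\rho c^j)=J(c^j)=1-c^{2j}\quad(0\leq j<k).
\]
For $k=0$ there is nothing to prove. Assume the statement for $k$. If $a$ has the partner $c^j$ with $j<k$, then $q(a,c^j)=c^{2j}$, so $a=\rho c^j$ by (\ref{eq:q2}).

Take $0\leq b<c^k$, and let $a$ attain the minimum in (\ref{eq:I}). Then $I(a)$ is finite, so $a\in{\cal A}$. By (\ref{eq:rung}), $a$ is not one of the points $\rho c^j$ with $j<k$. A partner $b'$ of $a$ therefore satisfies $b'\leq c^k$, and (\ref{eq:partner}) gives
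\[
1\geq I(a)+q(a,b)\geq1-b'^2+b^2+\frac{(a-\rho b)^2}{1-\rho^2}.
\]
Let $b$ increase to $c^k$. This inequality forces $b'\to c^k$ and $a\to\rho c^k$. Since $J(b')\leq I(a)\leq1-b^2$, lower semicontinuity shows that $J(c^k)$ and $I(\rho c^k)$ are at most $1-c^{2k}$. In particular, $c^k\in{\cal B}$. The opposite inequalities follow from $J(b)\geq1-b^2$ and from equality in (\ref{eq:I}) at $c^k$.

By (\ref{eq:rung}) with $j=k$, the minimum in (\ref{eq:I}) is now strictly less than one for $c^{k+1}<b<c^k$. That interval therefore contains no point of ${\cal B}$, which completes the induction.

Since ${\cal B}$ is closed, it equals $\{c^k:k\geq0\}\cup\{0\}$. The closed set ${\cal A}$ contains every $\rho c^k$, and hence $0$. Conversely, a point of ${\cal A}$ with the partner $c^k$ is $\rho c^k$. A point with the partner $0$ has $q(a,0)=1-J(0)\leq0$, so it is $0$.
\hfill $\Box$
\vspace{0.2cm}

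Thus, for every $\rho>1/\sqrt2$, the number of constant rates that each player uses in equilibrium tends to infinity with $T$. Almost all of the probability moves to the pair $(\rho,1)$. The leader's excess winning probability over $p$ decays at the exponential rate $1/8$, whereas time-dependent play lets B raise this rate to $1/[8(1-c^2)]$.

The statement of \cite{Brody} does hold for short campaigns. Put $\bar Q=T/(1-\rho^2)$, and suppose that $\Lambda^2\geq2\bar Q+\bar Q^2/4$. Then (\ref{eq:g}) shows that $S(s^2)$ is concave in $s$ on $[0,\bar Q^{1/2}]$. Against the $1$-coin strategy we have $Q\leq\bar Q$, and the calculation in \cite{Brody} gives $\E[\sqrt Q]\geq\sqrt{Q_*}$ for every constant rate of A. Jensen's inequality now gives $\E[S(Q)]\leq S(Q_*)$.

\section{Remaining open problems}
\label{sec:6}

Proposition~1 extends to one kind of game with many players. Suppose that each source has its own owner, who has an interval of permitted rates and backs one of the two answers. A deviation by one owner is a deviation available to that owner's side. The strategies of Proposition~1 therefore remain an equilibrium, provided that those who back B can share the phases $U_i$. We do not know what happens in general without shared randomness, or when there are three competing answers.

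Two other extensions seem to need new ideas. If the players can react to the polls, the lead may change hands during play. If one of them spreads disinformation, as in Sections~IV and V of \cite{Brody}, the payoff depends on the accumulated bias as well as on $Q$, and the one-variable comparison (\ref{eq:major}) no longer applies. It would also be useful to describe the constant-rate equilibria at intermediate values of $T$.

To summarise, the game with preselected time-dependent rates has an exact equilibrium whenever the leader's budget constraints are convex. The leader transmits steadily, and the trailing player needs only finitely many random pulses. In the basic game with $\rho>1/\sqrt2$, the number of switches must grow in proportion to the length of the campaign.

\begin{thebibliography}{99}

\bibitem{Brody} Brody, D. C. 2026 A game of information. arXiv:2606.15936.

\bibitem{Brody19} Brody, D. C. 2019 Modelling election dynamics and the impact of disinformation. \textit{Information Geometry} \textbf{2}, 209--230.

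\bibitem{BY} Brody, D. C. \& Yuasa, T. 2025 How fake news can turn against its spreader. arXiv:2504.17820.

\bibitem{GB} Gundogan, A. B. \& Bastopcu, M. 2026 Timely persuasion with opposing senders: When does competition help the receiver? arXiv:2610.04468.

\bibitem{BLQ} Buckdahn, R., Li, J. \& Quincampoix, M. 2014 Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition. \textit{Annals of Probability} \textbf{42}, 1724--1768.

\bibitem{Sirbu} S\^irbu, M. 2014 On martingale problems with continuous-time mixing and values of zero-sum games without Isaacs condition. arXiv:1307.4686.

\bibitem{Sasieni} Sasieni, M. W. 1971 Optimal advertising expenditure. \textit{Management Science} \textbf{18}, P64--P72.

\bibitem{BKS} Bohnenblust, H. F., Karlin, S. \& Shapley, L. S. 1950 Games with continuous, convex pay-off. In \textit{Contributions to the Theory of Games I} (Princeton: Princeton University Press), 181--192.

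\bibitem{Pratt} Pratt, J. W. 1964 Risk aversion in the small and in the large. \textit{Econometrica} \textbf{32}, 122--136.

\bibitem{Sion} Sion, M. 1958 On general minimax theorems. \textit{Pacific Journal of Mathematics} \textbf{8}, 171--176.

\bibitem{Hoeffding} Hoeffding, W. 1963 Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} \textbf{58}, 13--30.

\bibitem{KS} Kearns, M. J. \& Saul, L. K. 1998 Large deviation methods for approximate probabilistic inference. In \textit{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}, 311--319.

\bibitem{BK} Berend, D. \& Kontorovich, A. 2013 On the concentration of the missing mass. \textit{Electronic Communications in Probability} \textbf{18}, no.~3, 1--7. Theorem numbering as in arXiv:1210.3248.

\bibitem{Karlin} Karlin, S. 1959 \textit{Mathematical Methods and Theory in Games, Programming, and Economics}, vol.~II (London: Pergamon Press).

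\bibitem{DZ} Dembo, A. \& Zeitouni, O. 1998 \textit{Large Deviations Techniques and Applications}, 2nd ed. (New York: Springer).

\end{thebibliography}

\end{document}
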